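# A diffraction threshold for the stochastic gradient design of random rough surfaces in weakly absorbing solar cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random textures for thin-film solar cells can be designed by stochastic gradient descent, with each sample gradient computed by the adjoint state method. We determine how noisy this gradient becomes as the imaginary part $\gamma$ of the absorber's permittivity tends to zero. The setting is a periodic layered medium over a rough mirror in TE polarization. The interfaces do not touch, and their Karhunen–Loève expansions have sufficiently many independent bounded variables. At normal incidence with $N$ propagating diffraction orders, the variance of the gradient, relative to the squared mean absorptance, stays bounded for $N\ge7$, that is, for periods above three wavelengths. For $N=1,3,5$ it has exact order $\gamma^{N/2-3}$, provided the ensemble contains a guided-mode resonance that the roughness amplitude detunes. The main tool is a tail bound $t^{-1-N/2}$ for the norm of the lossless solution operator, which allows bound states of any multiplicity. For finite expansions with smooth densities, a likelihood ratio gradient has bounded relative variance already for $N\ge3$. At oblique incidence, for weak roughness near a flat structure with one resonant order, the adjoint gradient has bounded relative variance for $N\ge4$.

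**AMS subject classifications:** 35J05, 35R60, 49Q10, 65C05, 78A45

**Key words:** Random rough surface, solar cell, Helmholtz equation, bound state in the continuum, stochastic gradient descent.

## 1 Introduction

The interfaces of a thin-film solar cell are textured so that light stays longer in the absorbing layer. This matters most at long wavelengths, where the material absorbs little. Bao, Cao, Lin and van Wyk [2] posed the choice of the texture as the minimization of the mean reflectivity over the statistical parameters of a random surface. Li, Bao, Cao and Lin [10] treated several random interfaces above a random mirror. They replaced the Monte Carlo gradient by an average over a few samples, and proved convergence of the resulting stochastic gradient method for uniformly distributed Karhunen–Loève variables.

The proof in [10] bounds the second moment of the sample gradient by compactness, for fixed materials. Without absorption that argument is unavailable, because some samples support bound states in the continuum and the scattering problem is then not uniquely solvable. This raises the following question: *do a few samples per step still suffice when the absorption is weak?*

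In this work we show that the answer is governed by the number $N$ of propagating diffraction orders. Let $\gamma$ be the imaginary part of the absorber's permittivity, and let $\mathcal V$ be the variance of the sample gradient divided by the squared mean absorptance. A batch needs a number of samples proportional to $\mathcal V$ to reach a given mean-square accuracy on this scale. At normal incidence, for bounded independent variables, non-touching interfaces and enough Karhunen–Loève modes, we obtain the following orders as $\gamma\to0$.

| | $N=1$ | $N=3$ | $N=5$ | $N\ge7$ |
|---|---|---|---|---|
| adjoint gradient | $\gamma^{-5/2}$ | $\gamma^{-3/2}$ | $\gamma^{-1/2}$ | $O(1)$ |
| likelihood ratio gradient | $O(\gamma^{-1/2})$ | $O(1)$ | $O(1)$ | $O(1)$ |

The first three entries of the first row are always upper bounds, and they are exact under the resonance condition (B) of Section 2.3. The second row requires a finite expansion and a $C^2$ density. At oblique incidence our upper bounds cover only weak roughness near a single resonance, and there the adjoint gradient has bounded relative variance for $N\ge4$.

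The closest earlier results are of three kinds.

- Stability estimates are known for a random perfectly conducting grating in a homogeneous medium [3], which has no guiding layer. For trapping problems there are resolvent bounds outside a small set of frequencies [9]. Averaging over one monotone parameter, as in Wegner's estimate [14], typically gives a tail $t^{-1}$ that does not see $N$.
- In random matrix models of chaotic cavities, delay times have tail exponent $1+N/2$ with time-reversal symmetry and $1+N$ without it, and parametric derivatives have algebraic tails as well [4, 5, 6]. These are the exponents we find. Here they are proved for the Helmholtz equation at a fixed frequency, with no random matrix hypothesis.
- Abdrabou, Yuan, Lu and Lu [1] proposed a formula for the codimension of generic simple bound states. Yuan and Lu [15] proved persistence of such states in symmetric structures with one open order. For the local form of the resulting resonances, see [11].

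A tail bound must control every sample, including multiple bound states, and these already occur for flat layers. We therefore first replace the radiating problem by finitely many real self-adjoint ones, using polynomial interpolation. We then combine a covering argument with transversality obtained from unique continuation, an idea that goes back to Uhlenbeck [13].

Section 2 formulates the problem and states the main results. Section 3 studies the solution operator and its shape derivatives, and Section 4 proves the tail estimates. Section 5 applies them to the stochastic gradient method. Section 6 gives examples.

## 2 Mathematical formulation and main results

### 2.1 The scattering problem

We use the model of [10]. Fix a period $\Lambda$, a height $b$ and an integer $\ell\ge2$. Let $\mathcal O$ be the set of $\Lambda$-periodic $C^1$ profiles $f=(f_1,\dots,f_\ell)$ with $f_1<\dots<f_\ell<b$, with the $C^1$ topology. The graph of $f_j$ is $\Gamma_j$, and $D_j$ is the layer directly above it. Let $D$ be one period of the region between $\Gamma_1$ and $x_2=b$.

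The permittivity is $\varepsilon+i\gamma\mathbf 1_{D_{j_0}}$, where $\varepsilon=\varepsilon_j>0$ in $D_j$, $j_0<\ell$ and $0\le\gamma\le1$. The field solves the Helmholtz equation with free-space wavenumber $k_0$ and vanishes on the mirror $\Gamma_1$. For the incident angle $\theta$, set

$$k_\ell=k_0\sqrt{\varepsilon_\ell},\qquad \kappa_n=k_\ell\sin\theta+\frac{2\pi n}{\Lambda},\qquad \eta_n=|k_\ell^2-\kappa_n^2|^{1/2}.$$

We assume that no $\eta_n$ vanishes. Let $\mathcal N=\{n:|\kappa_n|<k_\ell\}$ and $N=|\mathcal N|$. For $\theta=0$ we have $N=2\lfloor\Lambda/\lambda\rfloor+1$, where $\lambda=2\pi/k_\ell$ is the wavelength in the top medium.

Map $D$ onto $(0,\Lambda)\times(0,\ell)$ by keeping $x_1$ and stretching each layer linearly in $x_2$. Fields then belong to a fixed Hilbert space $X$ of quasi-periodic $H^1$ functions vanishing at the bottom. Inner products are linear in the first argument. Write $\hat u_n$ for the coefficient of $e^{i\kappa_nx_1}$ in $u(\cdot,b)$. Define $H(f),V(f):X\to X$ and $W:X\to\mathbb C^N$ by

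$$\langle Hu,v\rangle=\int_D(\nabla u\cdot\nabla\bar v-k_0^2\varepsilon u\bar v)\,dx+\Lambda\sum_{n\notin\mathcal N}\eta_n\hat u_n\overline{\hat v_n},$$

$$\langle Vu,v\rangle=k_0^2\int_{D_{j_0}}u\bar v\,dx,\qquad Wu=\big(\sqrt{\Lambda\eta_n}\,\hat u_n\big)_{n\in\mathcal N}.$$

The operator $H$ is self-adjoint and is the sum of a coercive and a compact operator. The operator $V\ge0$ is compact. Both depend smoothly on $f\in\mathcal O$, since the transformed coefficients are rational in $f$ and $f'$. The map $W$ is onto and independent of $f$.

After dividing the total field by $-2ie^{-i\eta_0b}\sqrt{\Lambda\eta_0}$, the scattering problem becomes

$$Lu=W^*\mathbf e,\qquad L=L(f,\gamma):=H-iW^*W-i\gamma V, \tag{2.1}$$

where $\mathbf e\in\mathbb C^N$ is the unit vector of the order $n=0$. The reflectivity is $R=|\mathbf e+2iWu|^2$. For every $v\in X$,

$$-\operatorname{Im}\langle Lv,v\rangle=|Wv|^2+\gamma\langle Vv,v\rangle. \tag{2.2}$$

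Taking $v=u$ gives the absorptance

$$1-R=\gamma a,\qquad a:=4\langle Vu,u\rangle. \tag{2.3}$$

By (2.2), the kernel of $L(f,0)$ is the space of *bound states*

$$\mathcal B(f):=\ker H(f)\cap\ker W.$$

We write $M(f,\gamma)=\|L(f,\gamma)^{-1}\|$ and $M(f)=M(f,0)\in(0,\infty]$.

For $\theta=0$ we use the cosine and sine basis of $\mathbb C^N$. Then $H$, $V$, $W$ and $\mathbf e$ are real.

### 2.2 The random surfaces

Let $e_p$, $p\in\mathbb Z$, be the real orthonormal Fourier basis of $L^2(0,\Lambda)$, where $e_p$ has wavenumber $2\pi|p|/\Lambda$. For constant mean heights $f_j^a$ and $P_0\le\infty$, put

$$f_j=f_j^a+\sum_{|p|\le P_0}\sigma_{jp}\,\xi_{jp}\,e_p,\qquad 
\sigma_{jp}=\alpha_j^{(1)}\big(\sqrt\pi\,\alpha_j^{(2)}\big)^{1/2}\exp\Big(-\frac{(\pi p\,\alpha_j^{(2)})^2}{2\Lambda^2}\Big). \tag{2.4}$$

Up to the variance of $\xi_{jp}$, this is the Karhunen–Loève expansion for the periodized Gaussian covariance with root mean square $\alpha_j^{(1)}$ and correlation length $\alpha_j^{(2)}$. The design variable $\boldsymbol\alpha=(\alpha_j^{(1)},\alpha_j^{(2)})_{j=1}^\ell$ ranges over a compact box $U\subset(0,\infty)^{2\ell}$. We assume the following throughout.

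**(A)** The $\xi_{jp}$ are independent, with a bounded density $\varrho$ that is positive and continuous on $(-\frac12,\frac12)$ and vanishes outside $[-\frac12,\frac12]$. The set $\mathcal F$ of all profiles (2.4) with $\boldsymbol\alpha\in U$, $|\xi_{jp}|\le\frac12$ and $P_0=\infty$ is contained in $\mathcal O$.

This covers the uniform law of [10, Section 4.2] and truncated Gaussian laws. Untruncated Gaussian interfaces cross with positive probability and are excluded. The set $\mathcal F$ is compact, consists of smooth profiles, and contains the samples for every $P_0$.

An *interior sample* at $\boldsymbol\alpha$ is a profile (2.4) with finitely many nonzero $\xi_{jp}$, all in $(-\frac12,\frac12)$.

### 2.3 The design problem and the main results

The objective is $Q(\boldsymbol\alpha)=E[R]$. The adjoint state method computes $D_{\boldsymbol\alpha}R=-\gamma D_{\boldsymbol\alpha}a$ at fixed $\xi$. Its relative variance is

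$$\mathcal V=\frac{E\,|D_{\boldsymbol\alpha}R-D_{\boldsymbol\alpha}Q|^2}{(1-Q)^2}.$$

If no member of $\mathcal F$ has a bound state, then $M$ is bounded on $\mathcal F$, and $\mathcal V$ is bounded by Lemma 3.1 below. Lower bounds therefore need a resonance.

**(B)** Some interior sample $f$ at $\boldsymbol\alpha$ has $\mathcal B(f)\ne\{0\}$, and every nonzero $\phi\in\mathcal B(f)$ satisfies

$$\int_0^\Lambda(f_1-f_1^a)\,|\partial_\nu\phi|^2\,dx_1\ne0 .$$

Here and below, $\partial_\nu$ is the normal derivative on $\Gamma_1$. The integral measures how a change of $\alpha_1^{(1)}$ detunes the resonance. Section 6 verifies (B) for open sets of layer thicknesses.

The positive constants $c,C$ never depend on $\gamma$, $t$ or $\delta$. They do not depend on $P_0$ unless we say so.

**Theorem 2.1.** *Let $\theta=0$ and $\beta=1+N/2$.*

*(a) There is a finite $P_*$, independent of $\varrho$, such that for $P_*\le P_0\le\infty$, $\boldsymbol\alpha\in U$, $0<\gamma\le1$ and $t\ge1$, each of*

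$$\mathbb P(M(f)>t),\qquad \mathbb P(a>t),\qquad \mathbb P(|D_{\boldsymbol\alpha}a|>t^2) \tag{2.5}$$

*is at most $Ct^{-\beta}$. The last two vanish for $t>C/\gamma$.*

*(b) Suppose that (B) holds at $\boldsymbol\alpha$. For all sufficiently large $P_0\le\infty$, each probability in (2.5) is at least $ct^{-\beta}$ whenever $1\le t\le c/\gamma$.*

**Theorem 2.2.** *Let $f^\flat\in\mathcal O$ consist of constant profiles and satisfy $\dim\mathcal B(f^\flat)=1$, which forces $\theta\neq0$. Let $\beta=1+N$.*

*(a) There is a neighborhood $\mathcal U$ of $f^\flat$, independent of the ensemble, such that the conclusion of Theorem 2.1(a) holds whenever $\mathcal F\subset\mathcal U$.*

*(b) If $f^\flat$ is an interior sample at $\boldsymbol\alpha$ and $f_1^\flat\ne f_1^a$, then the conclusion of Theorem 2.1(b) holds.*

**Corollary 2.3.** *In the setting of part (a) of either theorem, $c\gamma\le1-Q\le C\gamma$, and for $\gamma\le\frac12$,*

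$$\mathcal V\le C\begin{cases}\gamma^{\beta-4},&\beta<4,\\ \log(1/\gamma),&\beta=4,\\ 1,&\beta>4.\end{cases}$$

*If the hypotheses of part (b) also hold and $\beta\le4$, the reverse inequality holds for small $\gamma$, with $c$ in place of $C$.*

Thus at normal incidence, under (B) and for large $P_0$, the relative variance stays bounded as $\gamma\to0$ if and only if $\Lambda>3\lambda$. For $\Lambda<\lambda$ even the absolute variance of $D_{\boldsymbol\alpha}R$ diverges, like $\gamma^{-1/2}$, although $Q$ tends uniformly to $1$.

## 3 The solution operator and its shape derivatives

### 3.1 Deterministic estimates

Call $\psi\in X$ a *lossless field* if $H\psi\in\operatorname{ran}W^*$. Such a field solves $\Delta\psi+k_0^2\varepsilon\psi=0$ in $D$. For smooth $f$ it is smooth up to $\Gamma_1$. We use the classical unique continuation principle for $\Delta+k_0^2\varepsilon$ in the following form: a lossless field is zero if it vanishes on an open set, or if $\partial_\nu\psi$ vanishes on an arc of $\Gamma_1$. The second case reduces to the first by extending $\psi$ by zero across the arc.

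Whenever $L$ is invertible, (2.2) and its analogue for $L^*$ give

$$\|WL^{-1}\|^2\le\|L^{-1}\|,\qquad\|L^{-1}W^*\|^2\le\|L^{-1}\|. \tag{3.1}$$

**Lemma 3.1.** *For $f\in\mathcal F$ and $0<\gamma\le1$, the operator $L$ is invertible, and*

$$M(f,\gamma)\le C\min\{M(f),\gamma^{-1}\},\qquad a\ge c,\qquad |D^k_{\boldsymbol\alpha}a|\le C\,M(f,\gamma)^{k+1}\quad(k=0,1,2).$$

*Proof.* Let $\Pi_0$ be the orthogonal projection onto $\ker W$. The operator $H\Pi_0H+V$ is nonnegative and Fredholm. Its kernel consists of lossless fields that vanish in $D_{j_0}$, so it is invertible. By compactness of $\mathcal F$,

$$\|v\|^2\le C\big(\|\Pi_0Hv\|^2+\langle Vv,v\rangle\big).$$

If $Lv=y$, then $\Pi_0Hv=\Pi_0y+i\gamma\Pi_0Vv$. Therefore

$$\|v\|^2\le C\big(\|\Pi_0y\|^2+\langle Vv,v\rangle\big). \tag{3.2}$$

By (2.2), $\gamma\langle Vv,v\rangle\le\|y\|\|v\|$, so $\|v\|\le C\|y\|/\gamma$. Since $L$ has index zero, it is invertible and $M(f,\gamma)\le C/\gamma$. If $\gamma M(f)\|V\|\le\frac12$, a Neumann series gives $M(f,\gamma)\le2M(f)$. Otherwise $C/\gamma\le CM(f)$. This proves the first estimate.

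For $y=W^*\mathbf e$ we have $\Pi_0y=0$ and $\|u\|\ge\|W^*\mathbf e\|/\|L\|$. Hence (3.2) gives $a\ge c$.

Finally, the $\boldsymbol\alpha$-derivatives of $L$ and $V$ up to order two are uniformly bounded, and $M(f,\gamma)\ge c$. By (3.1), $\|u\|\le M(f,\gamma)^{1/2}$. Differentiating (2.1) gives $\|D^k_{\boldsymbol\alpha}u\|\le CM(f,\gamma)^{k+1/2}$. The last estimate now follows from (2.3). ∎

### 3.2 Reduction near a bound state

We write $H'[h]$ for the derivative of $H$ when $f_1$ moves in the direction $h$ and the other profiles stay fixed. For smooth $f,h$ and lossless fields $\phi,\psi$, Hadamard's formula (cf. [12]) reads

$$\langle H'[h]\phi,\psi\rangle=\int_0^\Lambda h\,\partial_\nu\phi\,\overline{\partial_\nu\psi}\,dx_1 . \tag{3.3}$$

To verify it, let $Z=\big(0,\,h\,(f_2-x_2)/(f_2-f_1)\big)$ be the deformation field in $D_1$. By the Helmholtz equation, the left side is the integral over $D_1$ of the divergence of

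$$Z\,(\nabla\phi\cdot\nabla\bar\psi-k_0^2\varepsilon\phi\bar\psi)-(Z\cdot\nabla\phi)\nabla\bar\psi-(Z\cdot\nabla\bar\psi)\nabla\phi .$$

Only $\Gamma_1$ contributes to the boundary integral. There both gradients are normal, which gives (3.3).

Fix a smooth $f^0\in\mathcal O$, and let $K=\mathcal B(f^0)\neq\{0\}$. For real $s$, put

$$H_s=H+sW^*W .$$

Call $s$ *admissible* if $\ker H_s(f^0)=K$. All but at most $N$ values of $s$ are admissible. Indeed, $L=L(f^0,0)$ is invertible on the invariant subspace $K^\perp$. Hence $H_s=L+(s+i)W^*W$ is invertible there unless $\det(I+(s+i)WL^{-1}W^*)=0$. This polynomial in $s$ has degree at most $N$ and equals $1$ at $s=-i$.

Fix an admissible $s$, and let $\Pi$ be the orthogonal projection onto $K^\perp$. For $f$ near $f^0$, let $G_s(f)$ be the inverse of $\Pi H_s(f)\Pi$ on $K^\perp$, extended by zero on $K$. For $\phi\in K$ define

$$T(f)\phi=\phi-G_sH_s\phi,\qquad S(f)\phi=H_sT\phi\in K,\qquad B(f)\phi=WT\phi . \tag{3.4}$$

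These maps are smooth in $f$, and $S$ is self-adjoint. At $f^0$ both $S$ and $B$ vanish. For $v\in X$ and $\phi=(I-\Pi)v$ we have

$$v-T\phi=G_sH_sv. \tag{3.5}$$

In particular, $\mathcal B(f)=T(\ker S\cap\ker B)$.

**Lemma 3.2.** *Let $\phi,\chi\in K$ and $d\in\mathbb C^N$, and put $\psi=\chi-G_s(f^0)W^*d$. Then $\psi$ is a lossless field, it vanishes only if $(\chi,d)=0$, and at $f^0$,*

$$\langle S'[h]\phi,\chi\rangle+\langle B'[h]\phi,d\rangle=\int_0^\Lambda h\,\partial_\nu\phi\,\overline{\partial_\nu\psi}\,dx_1 . \tag{3.6}$$

*If $\theta=0$ and $\phi\ne0$ is real, then $h\mapsto(S'[h]\phi,B'[h]\phi)$ maps the real trigonometric polynomials onto $K_{\mathbb R}\times\mathbb R^N$. Here $K_{\mathbb R}$ is the space of real elements of $K$.*

*Proof.* Since $K\subset\ker W$, we have $W^*d\in K^\perp$, and so $H_s\psi=-W^*d$. Thus $\psi$ is a lossless field. If $\psi=0$, then $d=0$ because $W^*$ is injective, and then $\chi=0$.

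Differentiating (3.4) at $f^0$ gives

$$S'[h]\phi=(I-\Pi)H'[h]\phi,\qquad B'[h]\phi=-WG_sH'[h]\phi.$$

Hence (3.6) follows from (3.3).

Now suppose that a real pair $(\chi,d)$ annihilates the range. Then $\partial_\nu\phi\,\partial_\nu\psi=0$ on $\Gamma_1$. By unique continuation, $\partial_\nu\phi\neq0$ on some arc. On that arc $\partial_\nu\psi=0$, so $\psi=0$ and $(\chi,d)=0$. ∎

### 3.3 The field near a simple bound state

Suppose now that $K$ is spanned by a unit vector $\phi$, taken real if $\theta=0$. We regard $S$ as a real number and $B$ as a vector of $\mathbb F^N$. Here $\mathbb F=\mathbb R$ if $\theta=0$, and $\mathbb F=\mathbb C$ otherwise.

**Lemma 3.3.** *(a) For $f$ near $f^0$, we have $M(f)\le C/(|S|+|B|^2)$.*

*(b) Suppose that $\int_0^\Lambda(f_1^0-f_1^a)|\partial_\nu\phi|^2dx_1\ne0$. There are a neighborhood $\mathcal U$ of $f^0$ and an open ball $\mathcal C\subset\mathbb F^N$ with the following property. If $\delta$ is small and*

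$$f\in\mathcal U,\qquad\delta\le S\le2\delta,\qquad B\in\sqrt\delta\,\mathcal C,\qquad0<\gamma\le c\delta,$$

*then $a\ge c\delta^{-1}$ and $|\partial a/\partial\alpha_1^{(1)}|\ge c\delta^{-2}$.*

*Proof.* For $(f,\gamma)$ near $(f^0,0)$, let $G$ be the inverse of $\Pi L\Pi$ on $K^\perp$, extended by zero. Set

$$\Phi=\phi-GL\phi,\qquad\tilde\Phi=\phi-G^*L^*\phi,\qquad z=\langle L\Phi,\phi\rangle .$$

These depend smoothly on $(f,\gamma)$, and $L\Phi=z\phi$, $L^*\tilde\Phi=\bar z\phi$. For $z\neq0$,

$$L^{-1}=G+z^{-1}\langle\,\cdot\,,\tilde\Phi\rangle\Phi,\qquad 
u=GW^*\mathbf e+\frac wz\,\Phi,\qquad w:=\langle\mathbf e,W\tilde\Phi\rangle . \tag{3.7}$$

First let $\gamma=0$. Then

$$LT\phi=S\phi-(s+i)W^*B,\qquad L^*T\phi=S\phi-(s-i)W^*B.$$

Since $T\phi-\phi\in K^\perp$, we have $\tilde\Phi=T\phi-G^*L^*T\phi$ and $z=\langle LT\phi,\tilde\Phi\rangle$. Therefore

$$W\tilde\Phi=JB,\qquad z=S-(s+i)\langle B,JB\rangle,\qquad J(f):=I+(s-i)WG^*W^* . \tag{3.8}$$

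The matrix $J$ is invertible, because $H_s=L^*+(s-i)W^*W$ has an invertible compression to $K^\perp$. The analogue of (2.2) for $L^*$ gives $|\operatorname{Im}z|=|JB|^2\ge c|B|^2$. Together with (3.8), this yields $|z|\ge c(|S|+|B|^2)$. Part (a) follows from (3.7).

For part (b), allow $\gamma>0$. By (3.8) and smoothness,

$$z=S+O(|B|^2+\gamma),\qquad w=\langle\mathbf e,J(f)B\rangle+O(\gamma).$$

Since $J(f^0)$ is invertible and $\mathbb F^N$ spans $\mathbb C^N$, we can choose a ball $\mathcal C_0\subset\mathbb F^N$ and a neighborhood $\mathcal U$ such that $|\langle\mathbf e,J(f)y\rangle|\ge c$ for $y\in\mathcal C_0$ and $f\in\mathcal U$. Take $\mathcal C=r\,\mathcal C_0$ and $\gamma\le r^2\delta$, with $r$ small and fixed. For small $\delta$, we then have $|z/S-1|\le\frac1{10}$, and $|w|$ is comparable to $\sqrt\delta$.

Let a dot denote $\partial/\partial\alpha_1^{(1)}$. This is the derivative in the mirror direction $(f_1-f_1^a)/\alpha_1^{(1)}$. By (3.8), (3.6) and the hypothesis, $\dot z$ is real and nonzero at $(f^0,0)$. After shrinking $\mathcal U$, and for small $\delta$, we obtain $|\operatorname{Re}(\dot z/z)|\ge c/\delta$. Unique continuation gives $\langle V\Phi,\Phi\rangle\ge c$. By (3.7),

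$$u=\frac wz\Phi+O(1),\qquad\dot u=-\frac{\dot z}{z}\,\frac wz\Phi+O(\delta^{-1}).$$

Substituting into (2.3) gives

$$a=4\Big|\frac wz\Big|^2\langle V\Phi,\Phi\rangle+O(\delta^{-1/2}),\qquad
\dot a=-8\operatorname{Re}\Big(\frac{\dot z}z\Big)\Big|\frac wz\Big|^2\langle V\Phi,\Phi\rangle+O(\delta^{-3/2}).$$

Since $|w/z|^2$ is comparable to $\delta^{-1}$, part (b) follows. ∎

## 4 Proof of the tail estimates

The following lemma converts surjectivity into probability estimates. We write $|Z|$ for Lebesgue measure.

**Lemma 4.1.** *Let $\Psi(f,\phi)\in\mathbb R^k$ be smooth near $(f^0,\phi^0)$ and vanish there, where $\phi$ is a finite-dimensional parameter. Suppose that its derivative at this point along the mirror directions $e_p$, $|p|\le P_*$, is onto.*

*(a) There are neighborhoods $\mathcal U$ of $f^0$ and $\mathcal W$ of $\phi^0$, depending only on $\Psi$ and $P_*$, such that*

$$\mathbb P\big(f\in\mathcal U,\ \Psi(f,\phi)\in Z\big)\le C|Z|$$

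*for all Borel sets $Z$, all $\phi\in\mathcal W$, all $\boldsymbol\alpha\in U$ and all $P_0\ge P_*$.*

*(b) Let $f^0$ be an interior sample at $\boldsymbol\alpha$, and let $\mathcal U$ be any neighborhood of $f^0$. For all large $P_0$ and all Borel subsets $Z$ of a fixed small ball about $0$,*

$$\mathbb P\big(f\in\mathcal U,\ \Psi(f,\phi^0)\in Z\big)\ge c|Z|.$$

*Proof.* Choose $k$ of the directions $e_p$, with span $Y$, on which the derivative $J_0$ is invertible. Choose a convex neighborhood $\mathcal U_0$ of $f^0$ and a neighborhood $\mathcal W$ of $\phi^0$ on which $\|J_0^{-1}D_Y\Psi-I\|\le\frac12$. On every slice $(g+Y)\cap\mathcal U_0$, the map $\Psi(\cdot,\phi)$ is then bi-Lipschitz with uniform constants.

Condition on all the variables except the $k$ chosen ones. The coordinates in $Y$ have a bounded joint density, uniformly in $\boldsymbol\alpha\in U$. This proves (a) with $\mathcal U=\mathcal U_0$.

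For (b), write $f=g+y$, where $y\in Y$ and $g$ has the same $k$ chosen coordinates as $f^0$. Then $g$ and $y$ are independent. For small $r$, the density of $y$ is bounded below on $\|y\|\le r$.

Fix such an $r$, small enough that $f^0+y$ lies in the interior of $\mathcal U\cap\mathcal U_0$ for $\|y\|\le r$. If $g$ is close enough to $f^0$, the same holds for $g+y$. By the contraction principle, the image of $\{\|y\|\le r\}$ under $y\mapsto\Psi(g+y,\phi^0)$ then contains a fixed ball about $0$.

The series (2.4) converges in $C^1$ uniformly in $\xi$. Hence the required closeness of $g$ follows from restricting finitely many variables to small intervals. Its probability is bounded below independently of $P_0$, and (b) follows. ∎

### 4.1 Proof of Theorem 2.1(a)

We first show that a large solution operator forces one of finitely many real self-adjoint problems to have a nearly bound state.

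**Lemma 4.2.** *Let $\theta=0$, and let $\Sigma$ be a set of $2N+1$ integers in $[0,3N]$. If $M(f)>1/\delta$, then there are $s\in\Sigma$ and a real unit vector $v$ such that*

$$\|H_s(f)v\|\le C\delta,\qquad|Wv|\le C\sqrt\delta .$$

*The constant $C$ depends only on $N$.*

*Proof.* If $M(f)=\infty$, take a real bound state. Otherwise put $L=L(f,0)$, $M=M(f)$ and $F=WL^{-1}W^*$. From $L^*-L=2iW^*W$ we obtain $F-F^*=2iFF^*$, so $I+2iF$ is unitary. Hence $F$ is normal, $\|F\|\le1$, and each nonzero eigenvalue of $F$ has the form $(\mu-i)^{-1}$ with $\mu$ real.

The eigenvalues of $A_s:=I+(s+i)F$ are therefore $1$ or $(\mu+s)/(\mu-i)$. Each $\mu$ satisfies $|\mu+s|<\frac12$ for at most one integer $s$. Since $|\mu-i|\le|\mu+s|+|s+i|$, there are $N+1$ points of $\Sigma$ at which $\|A_s^{-1}\|\le C$.

At these points $H_s=L+(s+i)W^*W$ is invertible, and

$$WH_s^{-1}=A_s^{-1}WL^{-1}, \tag{4.1}$$

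$$(\det A_s)\,H_s^{-1}=(\det A_s)\,L^{-1}-(s+i)L^{-1}W^*(\operatorname{adj}A_s)WL^{-1}. \tag{4.2}$$

The right side of (4.2) is a polynomial in $s$ of degree at most $N$, and it equals $L^{-1}$ at $s=-i$. Also $|\det A_s|\le C$ on $\Sigma$. Lagrange interpolation at the $N+1$ points shows that one of them satisfies $\|H_s^{-1}\|\ge cM$. At the same point, (4.1) and (3.1) give $\|WH_s^{-1}\|\le CM^{1/2}$.

Since $H_s$ is real, there is a real unit vector $y$ with $\|H_s^{-1}y\|\ge cM/2$. The vector $v=H_s^{-1}y/\|H_s^{-1}y\|$ satisfies $\|H_sv\|\le C/M$ and $|Wv|\le CM^{-1/2}$. ∎

We now prove that every $f^0\in\mathcal F$ has a neighborhood $\mathcal U$ such that, for all large $P_0$ and small $\delta$,

$$\mathbb P\big(f\in\mathcal U,\ M(f)>1/\delta\big)\le C\delta^{1+N/2}. \tag{4.3}$$

If $\mathcal B(f^0)=\{0\}$, then $M$ is bounded near $f^0$ and there is nothing to prove. Otherwise let $m=\dim\mathcal B(f^0)$. Choose $\Sigma$ to consist of $2N+1$ admissible integers in $[0,3N]$. By Lemma 4.2, it suffices to estimate, for each $s\in\Sigma$, the probability that a vector $v$ as in that lemma exists.

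Given such a $v$, formula (3.5) shows that $v=T(I-\Pi)v+O(\delta)$. For small $\delta$, the vector $(I-\Pi)v$ therefore has norm at least $c$. Normalizing it gives a unit vector $\phi\in K_{\mathbb R}$ with

$$\|S(f)\phi\|\le C\delta,\qquad|B(f)\phi|\le C\sqrt\delta . \tag{4.4}$$

By Lemma 3.2, Lemma 4.1(a) applies to $\Psi(f,\phi)=(S(f)\phi,B(f)\phi)$ at every point $\phi^0$ of the unit sphere of $K_{\mathbb R}$. The sphere is compact, so one neighborhood $\mathcal U$ and one $P_*$ serve for all $\phi$. For each fixed unit vector $\phi$, the event that $f\in\mathcal U$ and (4.4) holds thus has probability at most $C\delta^{m}\delta^{N/2}$.

The sphere has a $\delta$-net with at most $C\delta^{1-m}$ points. Replacing $\phi$ by the nearest net point only changes the constant in (4.4). The union bound gives

$$C\,\delta^{1-m}\,\delta^{m}\,\delta^{N/2}=C\delta^{1+N/2},$$

which is (4.3). The multiplicity $m$ has cancelled.

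Finitely many neighborhoods $\mathcal U$ cover $\mathcal F$. Hence $\mathbb P(M(f)>t)\le Ct^{-\beta}$, with $P_*$ determined by $\mathcal F$ and the deterministic data. The assertions about $a$ and $D_{\boldsymbol\alpha}a$ follow from Lemma 3.1. ∎

### 4.2 Proof of Theorem 2.1(b)

**Lemma 4.3.** *Let $\theta=0$. If (B) holds, then it holds for an interior sample with a one-dimensional space of bound states.*

*Proof.* Let $f^0$ satisfy (B), and suppose that $m=\dim K\ge2$. Choose $\phi_2\in K_{\mathbb R}$ and a point $x^0\in\Gamma_1$ with $\partial_\nu\phi_2(x^0)\ne0$. Since $m\ge2$, there is a nonzero $\phi_1\in K_{\mathbb R}$ with $\partial_\nu\phi_1(x^0)=0$. Consider the map

$$f\mapsto\big(S(f)\phi_1,\ B(f)\phi_1,\ \langle S(f)\phi_2,\phi_2\rangle\big)\in K_{\mathbb R}\times\mathbb R^N\times\mathbb R .$$

Its derivative at $f^0$ along trigonometric perturbations of the mirror is onto. Indeed, by (3.6) an annihilating vector $(\chi,d,\omega)$ satisfies

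$$\partial_\nu\phi_1\,\partial_\nu\psi+\omega\,(\partial_\nu\phi_2)^2=0\quad\text{on }\Gamma_1 .$$

Evaluating at $x^0$ gives $\omega=0$, and Lemma 3.2 then gives $(\chi,d)=0$.

Apply the implicit function theorem in a finite-dimensional space of trigonometric polynomials. It yields interior samples $f$, arbitrarily close to $f^0$, at which the map takes a value $(0,0,\omega)$ with $\omega\ne0$. For these samples $T\phi_1$ is a bound state and $S\neq0$. Hence $1\le\dim\mathcal B(f)<m$.

The quadratic form $\langle H'(f)[f_1-f_1^a]\,T\phi,T\phi\rangle$ on $K$ depends continuously on $f$. By (3.3) and (B), it does not vanish on the unit sphere of $K$ at $f^0$, and so it does not for nearby $f$. Since $\mathcal B(f)\subset TK$, the new samples also satisfy (B). Repeating the argument reduces the dimension to one. ∎

Let $f^0$ be the sample given by Lemma 4.3. By Lemma 3.2, Lemma 4.1(b) applies to $\Psi=(S,B)\in\mathbb R\times\mathbb R^N$. The set $[\delta,2\delta]\times\sqrt\delta\,\mathcal C$ has measure $c\delta^{\beta}$. Lemma 3.3(b) therefore gives, for small $\delta$ and $\gamma\le c\delta$,

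$$\mathbb P\big(a\ge c\delta^{-1},\ |D_{\boldsymbol\alpha}a|\ge c\delta^{-2}\big)\ge c\delta^\beta . \tag{4.5}$$

Take $\delta$ to be a small multiple of $1/t$. This proves the lower bounds for $a$ and $D_{\boldsymbol\alpha}a$ when $t_0\le t\le c/\gamma$, for some fixed $t_0$. Monotonicity in $t$ extends them to $t\ge1$, after decreasing $c$. The lower bound for $M(f)$ follows from $a\le CM(f)$. ∎

### 4.3 Proof of Theorem 2.2

At the flat profile $f^0=f^\flat$, the operators $H$ and $W^*W$ commute with horizontal translations. The bound state therefore has the form $\phi=e^{i\kappa_{n_*}x_1}\zeta(x_2)$. We have $n_*\notin\mathcal N$, since otherwise $\zeta(b)=\zeta'(b)=0$. Also $\partial_\nu\phi=\omega_*e^{i\kappa_{n_*}x_1}$ with $\omega_*\ne0$.

We claim that the derivative of $(S,B)\in\mathbb R\times\mathbb C^N$ along the directions $e_p$, $|p|\le P_*:=\max_{n\in\mathcal N}|n-n_*|$, is onto. Suppose that $(\omega,d)\in\mathbb R\times\mathbb C^N$ annihilates its range for the real inner product, and put $\psi=\omega\phi-G_sW^*d$. The field $G_sW^*d$ contains only orders in $\mathcal N$. Hence, for some coefficients $b_n$,

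$$\partial_\nu\psi=\omega\,\partial_\nu\phi+\sum_{n\in\mathcal N}b_ne^{i\kappa_nx_1}.$$

By the real part of (3.6), the trigonometric polynomial

$$\omega|\omega_*|^2+\operatorname{Re}\sum_{n\in\mathcal N}\omega_*\bar b_n\,e^{2\pi i(n_*-n)x_1/\Lambda}$$

is orthogonal to every $e_p$ with $|p|\le P_*$, so it vanishes. The set $\mathcal N$ is an interval of integers not containing $n_*$. Thus the integers $n_*-n$ are distinct, nonzero and of one sign. It follows that $\omega=0$ and all $b_n=0$. Then $\psi=0$ by unique continuation, and $d=0$. This proves the claim.

By Lemma 3.3(a), if $f$ is near $f^\flat$ and $M(f)>1/\delta$, then $|S|\le C\delta$ and $|B|\le C\sqrt\delta$. This subset of $\mathbb R\times\mathbb C^N$ has measure $C\delta^{1+N}$. Lemmas 4.1(a) and 3.1 give part (a).

In part (b), $f_1^\flat-f_1^a$ is a nonzero constant, so Lemma 3.3(b) applies. Lemma 4.1(b) gives (4.5) with $\beta=1+N$, and we conclude as in Section 4.2. ∎

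### 4.4 Proof of Corollary 2.3

Since $a\ge c$ and $\beta>1$, we have $c\le E[a]\le C$. This is the estimate for $1-Q$. For fixed $\gamma>0$, Lemma 3.1 allows differentiation under the expectation. Hence $\mathcal V$ is comparable to

$$E|D_{\boldsymbol\alpha}a|^2-|E\,D_{\boldsymbol\alpha}a|^2 .$$

Integrating the upper tail bound gives

$$E|D_{\boldsymbol\alpha}a|^2\le C+C\int_1^{C/\gamma}t^{3-\beta}dt,\qquad E|D_{\boldsymbol\alpha}a|\le C+C\int_1^{C/\gamma}t^{1-\beta}dt .$$

The first inequality proves the upper bounds for $\mathcal V$. The lower tail bound gives

$$E|D_{\boldsymbol\alpha}a|^2\ge c\int_1^{c/\gamma}t^{3-\beta}dt.$$

For $\frac32\le\beta\le4$, the square of the bound for $E|D_{\boldsymbol\alpha}a|$ is negligible compared with this integral as $\gamma\to0$. This proves the lower bounds. ∎

## 5 The stochastic gradient descent method for weak absorption

In this section $\theta=0$, and $P_*$ is as in Theorem 2.1(a).

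### 5.1 A gradient with a lower threshold

The divergence in Corollary 2.3 comes from differentiating a narrow resonance. The likelihood ratio method [8] differentiates the sampling density instead, and it needs no adjoint problem.

Suppose that $P_0<\infty$ and $\varrho\in C^2(\mathbb R)$. An example is $\varrho(\xi)=\frac83\cos^4(\pi\xi)$ on $[-\frac12,\frac12]$. Define

$$\widehat G=(1-R)\sum_{j,p}\Big(1+\xi_{jp}\frac{\varrho'(\xi_{jp})}{\varrho(\xi_{jp})}\Big)D_{\boldsymbol\alpha}\log\sigma_{jp}. \tag{5.1}$$

**Theorem 5.1.** *Let $P_*\le P_0<\infty$ and $\varrho\in C^2(\mathbb R)$. Then $E[\widehat G]=D_{\boldsymbol\alpha}Q$ and $|D^2_{\boldsymbol\alpha}Q|\le C\gamma$. Moreover,*

$$\frac{E|\widehat G|^2}{(1-Q)^2}\le\begin{cases}C\gamma^{-1/2},&N=1,\\ C,&N\ge3.\end{cases}$$

*Here $C$ may depend on $P_0$.*

*Proof.* The coefficients $y_{jp}=\sigma_{jp}\xi_{jp}$ have joint density

$$\pi_{\boldsymbol\alpha}(y)=\prod_{j,p}\sigma_{jp}^{-1}\varrho(y_{jp}/\sigma_{jp}).$$

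We have $1-Q=\gamma\int a\,\pi_{\boldsymbol\alpha}\,dy$, where $a$ depends only on $y$ and $\gamma$. The sum in (5.1) equals $-D_{\boldsymbol\alpha}\log\pi_{\boldsymbol\alpha}$. Differentiating under the integral gives $E[\widehat G]=D_{\boldsymbol\alpha}Q$.

Since $\varrho\ge0$, Taylor's formula gives $(\varrho')^2\le2\|\varrho''\|_\infty\,\varrho$. Consequently both $|D_{\boldsymbol\alpha}\pi_{\boldsymbol\alpha}|^2/\pi_{\boldsymbol\alpha}$ and $D^2_{\boldsymbol\alpha}\pi_{\boldsymbol\alpha}$ are bounded on the support of $\pi_{\boldsymbol\alpha}$. Let $E_{\rm u}$ denote expectation for uniformly distributed $\xi_{jp}$. Then

$$E|\widehat G|^2\le C\gamma^2E_{\rm u}[a^2],\qquad|D^2_{\boldsymbol\alpha}Q|\le C\gamma\,E_{\rm u}[a].$$

Theorem 2.1(a) applies to the uniform density with the same $P_*$. It gives $E_{\rm u}[a]\le C$ and

$$E_{\rm u}[a^2]\le C+C\int_1^{C/\gamma}t^{-N/2}dt.$$

Since $1-Q\ge c\gamma$, the result follows. ∎

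### 5.2 Convergence independent of the absorption

The normalized objective $\mathcal J=(Q-1)/\gamma$ has the same minimizers as $Q$. Let $\Pi_U$ be the Euclidean projection onto $U$. Consider the iteration

$$\boldsymbol\alpha^{(k+1)}=\Pi_U\big(\boldsymbol\alpha^{(k)}-hG_k\big),$$

where $G_k$ is an average of $n_b$ fresh independent samples of a gradient estimator at $\boldsymbol\alpha^{(k)}$. Stationarity is measured by the projected gradient

$$\mathcal G(\boldsymbol\alpha)=h^{-1}\big(\boldsymbol\alpha-\Pi_U(\boldsymbol\alpha-hD_{\boldsymbol\alpha}\mathcal J)\big).$$

**Theorem 5.2.** *Let $P_0\ge P_*$, and assume one of the following.*

*(i) $N\ge7$ and the estimator is $\gamma^{-1}D_{\boldsymbol\alpha}R$.*

*(ii) $N\ge3$, the hypotheses of Theorem 5.1 hold, and the estimator is $\gamma^{-1}\widehat G$.*

*Then there are $h_0,C>0$, independent of $\gamma\in(0,1]$, such that for $h\le h_0$,*

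$$\frac1n\sum_{k=1}^{n}E\,|\mathcal G(\boldsymbol\alpha^{(k)})|^2\le C\Big(\frac1{hn}+\frac1{n_b}\Big).$$

*In case (ii) the constants may depend on $P_0$.*

*Proof.* In both cases $|\mathcal J|\le C$, and the error $r_k=G_k-D_{\boldsymbol\alpha}\mathcal J(\boldsymbol\alpha^{(k)})$ satisfies $E|r_k|^2\le C/n_b$. We also have $|D^2_{\boldsymbol\alpha}\mathcal J|\le C_1$ uniformly in $\gamma$. In case (ii) this is part of Theorem 5.1. In case (i) it follows from Lemma 3.1, because $\beta\ge\frac92$ implies $E[M(f)^3]\le C$.

The rest is the standard argument of [7]. Put $g_k=(\boldsymbol\alpha^{(k)}-\boldsymbol\alpha^{(k+1)})/h$. The projection property gives $G_k\cdot g_k\ge|g_k|^2$. For $h\le1/(2C_1)$, it follows that

$$\mathcal J(\boldsymbol\alpha^{(k+1)})-\mathcal J(\boldsymbol\alpha^{(k)})\le-h|g_k|^2+h|r_k||g_k|+\tfrac h4|g_k|^2\le-\tfrac h2|g_k|^2+h|r_k|^2 .$$

Sum over $k$ and take expectations. Since $\Pi_U$ is nonexpansive, $|\mathcal G(\boldsymbol\alpha^{(k)})-g_k|\le|r_k|$, and the estimate follows. ∎

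## 6 Examples

**Example 1.** We verify (B) at normal incidence. Suppose that some integer $n$ satisfies

$$k_\ell<2\pi n/\Lambda<k_0\sqrt{\varepsilon_1}. \tag{6.1}$$

Place $\Gamma_2,\dots,\Gamma_\ell$ at their mean heights and extend $D_1$ downward. Let $\zeta\neq0$ be the solution of $\zeta''+(k_0^2\varepsilon-\kappa_n^2)\zeta=0$ that decays at $+\infty$. Below $\Gamma_2$ it is a sinusoid, with zeros at spacing $\pi(k_0^2\varepsilon_1-\kappa_n^2)^{-1/2}$. A flat mirror at any such zero $x_2^*$ supports the bound state $\cos(\kappa_nx_1)\zeta(x_2)$.

If

$$0<|x_2^*-f_1^a|<\frac{\sigma_{10}}{2\sqrt\Lambda},$$

then this flat structure is an interior sample, and $f_1-f_1^a$ is a nonzero constant. Hence (B) holds. For each $\boldsymbol\alpha$, this gives infinitely many open intervals of mean thicknesses of $D_1$ on which (B) holds.

**Example 2.** Take the data of [10, Example 1]: free-space wavelength 650 nm, permittivity $3.667$ in the top medium, and real part $17.638$ in the absorber. Then $\lambda\approx339$ nm, and the threshold period is $3\lambda\approx1018$ nm.

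The period of 1500 nm used in [10] gives $N=9$. For ensembles satisfying (A) with enough modes, the relative variance at that period is therefore bounded uniformly in the absorption.

The ratio of the two refractive indices exceeds $2$, so (6.1) has a solution for every $\Lambda>\lambda/2$. Consider any period between $\lambda/2$ and $3\lambda$ other than $\lambda$ and $2\lambda$. For the thicknesses of Example 1 and enough modes, the relative variance diverges at the rate given in Corollary 2.3.

The constants and the order $P_*$ in Theorem 2.1 come from compactness and are not explicit. The results thus identify the behavior as $\gamma\to0$, but not the value of $\gamma$ at which it sets in. Whether the upper bound of Theorem 2.2 holds without the restriction to weak roughness remains open.
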